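\documentclass{siamltex}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newcommand{\e}{{\rm e}}
\renewcommand{\d}{{\rm d}}
\newcommand{\E}{{\rm E}}
\newcommand{\ind}{{\mathbf 1}}
\newcommand{\G}{{\mathcal G}}

\title{Accuracy and speed of evidence accumulation among many alternatives in changing environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The equations of an ideal observer in a changing environment are known for any number of alternatives, $N$. How accurate and how fast is this observer when $N$ is large? We study Markov environments in which each alternative drives its own channel, observed in independent white noise. For every such environment we prove a closed-form lower bound on the mean probability assigned to the true state. The bound becomes exact as $N\to\infty$, at every noise level, in environments that are sparse, statistically homogeneous and locally tree-like, such as randomly wired ones. It then locates a sharp threshold in evidence strength below which tracking is impossible. We also prove a law for decision times in all sparse, homogeneous environments with nearly uniform stationary distributions. To leading order, the fastest reliable decision takes the time given by Hick's law for a static world, divided by the mean probability assigned to the true state. The closed form rests on an invariance of the uncertainty about switching times, analogous to Burke's theorem for queues.
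\end{abstract}

\section{Introduction}

A predator following an animal through undergrowth must keep many locations in mind. Each offers only weak evidence, and the animal moves on while this evidence is being gathered. Every move raises two new questions: where the animal went, and when it left. If such questions arise faster than they can be answered, the trail is lost.

Much is known about choices among many alternatives in a static world. An observer who waits long enough is almost surely correct. The time needed for a reliable choice grows as the logarithm of the number of alternatives, a relation known as Hick's law~\cite{hick52,mcmillen06}. In a changing world old evidence must be discounted, as both humans and rats do~\cite{glaze15,piet18}. Veliz-Cuba, Kilpatrick and Josi\'c~\cite{vkj16} analyzed the resulting accumulator model, a form of Wonham's filter~\cite{wonham65}. They identified the information gained over an average epoch as its key parameter. Their simulations showed that accuracy falls and decisions slow down as alternatives are added.

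These effects have been hard to quantify. The error of the filter is explicit for two alternatives~\cite{wonham65}. For a fixed larger number, its leading term is known as switching becomes rare~\cite{kz96,golubev00}. Large state spaces have been studied mainly in discrete time, where the problem is related to directed polymers~\cite{derrida88}. Thresholds for detection and tracking have been found on trees~\cite{arias08,kim24,gerbino25}, and lattices have been treated by methods of statistical physics~\cite{kim24,mcculloch26}. On general graphs, Agaskar and Lu~\cite{agaskar15} bounded the exponent for detecting a discrete-time random walk using its entropy rate. In continuous time the switches occur at unknown real times and the entropy rate is infinite, so that bound does not apply.

Here we compute the cost of these unknown times exactly, for an observer with one Gaussian input channel per alternative. This gives a lower bound on accuracy in every finite Markov environment (Theorem~\ref{thm:bound}). In large, sparse, homogeneous, tree-like environments, the bound equals the limiting mean belief in the true state at every noise level (Theorem~\ref{thm:exact}). Finally, in sparse, homogeneous environments with nearly uniform stationary distributions, tree-like or not, this mean belief determines the optimal decision time (Theorem~\ref{thm:hick}). All proofs are in the Appendix.

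\section{An ideal observer with many alternatives}\label{sec:model}

The state of the environment, $H(t)$, is a stationary, irreducible Markov chain on $\{1,\dots,N\}$, with $N\ge2$ and stationary distribution $\pi$. It switches from $j$ to $i$ at rate $\epsilon_{ij}$, and so leaves $j$ at rate $\epsilon_j=\sum_{i\ne j}\epsilon_{ij}$. The observer knows these rates and, from time $0$, receives
\begin{equation}\label{eq:obs}
\d X_i=\sqrt g\,\ind\{H(t)=i\}\,\d t+\d W_i,\qquad i=1,\dots,N.
\end{equation}
The Wiener processes $W_i$ are independent of each other and of $H$. The constant $g>0$ is the rate at which evidence accrues for the true state against any single rival. The posterior probabilities $p_i(t)=\Pr(H(t)=i\,|\,X_{[0,t]})$ are proportional to $\e^{x_i(t)}$, where~\cite{wonham65,vkj16}
\[
\d x_i=\sqrt g\,\d X_i+\sum_{j\ne i}\left(\epsilon_{ij}\e^{x_j-x_i}-\epsilon_{ji}\right)\d t,\qquad x_i(0)=\ln\pi_i .
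\]

In the \emph{interrogation protocol} the observer reports at a prescribed time. We measure long-run performance by
\[
A=\lim_{t\to\infty}\E\max_ip_i(t),\qquad
a=\lim_{t\to\infty}\E\,p_{H(t)}(t)=\lim_{t\to\infty}\E|p(t)|^2,
\]
where $|\cdot|$ is the Euclidean norm. These expectations increase with $t$, by stationarity and Jensen's inequality. The \emph{accuracy}, $A$, is the probability that the best guess is correct. The \emph{mean belief} in the true state, $a$, is the accuracy of an observer who draws a response from the posterior. Also, $1-a$ is the mean square error of $p$ as an estimate of the indicator vector of $H$. With $\bar\epsilon=\sum_j\pi_j\epsilon_j$ we have, for every $N$ (See Appendix~\ref{app:prelim}),
\begin{equation}\label{eq:Aa}
a\le A\le\min\left\{\sqrt a,\ a+\sqrt{2\bar\epsilon/g}\right\}.
\end{equation}
Thus the two measures vanish together, and they are close when epochs are informative.

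\section{A known sequence of states}\label{sec:seq}

We first isolate the cost of not knowing when switches occur. Suppose that, starting at time $0$, the environment visits distinct states $0,\dots,n-1$ in a known order. It remains in state $k$ for an independent exponential time of rate $\epsilon_k$, and after the last epoch all channels carry only noise. Let $D_n$ be the Kullback--Leibler divergence of the entire record from pure noise. With $\psi=\Gamma'/\Gamma$ the digamma function, define
\begin{equation}\label{eq:f}
f(q)=\ln q-\psi(q)-\frac1{2q}=\frac1{2q}+\ln q-\psi(1+q).
\end{equation}
Binet's formula, $f(q)=2\int_0^\infty s\,\d s/[(s^2+q^2)(\e^{2\pi s}-1)]$, shows that $f'<0$ and that $f$ decreases from $\infty$ to $0$.

\begin{proposition}\label{prop:seq}
There is an absolute constant $c_0$ such that, for all $n$ and all positive rates,
\[
0\le D_n-\sum_{k=0}^{n-1}f(\epsilon_k/g)\le\psi(1+\epsilon_0/g)+c_0 .
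\]
\end{proposition}

If the switching times were known, an epoch with $m=g/\epsilon_k$ would contribute $m/2$ on average. Each unknown time therefore costs $\ln m+\psi(1+1/m)$ nats. The costs add, up to a bounded correction, even when epochs are far too short to be resolved individually.

The reason is an invariance. The likelihood of a single isolated change point is the exponential of a two-sided Wiener process with drift $-|s|/2$, in units where $g=1$~\cite{ih81}. Suppose that the observer's knowledge of the time at which a state was entered has this form. Then, after that state's channel has been observed, the knowledge of the time at which it was left has the same form, whatever the exit rate (Lemma~\ref{lem:burke}).

\section{Accuracy in the interrogation protocol}

\subsection{A bound for every environment}

A general environment also hides the destination of each switch. On leaving state $j$ the destination has entropy $h_j=\sum_{i\ne j}(\epsilon_{ij}/\epsilon_j)\ln(\epsilon_j/\epsilon_{ij})$. We add the costs of time and destination, and divide their rate by $g/2$, to obtain the \emph{load}
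\begin{equation}\label{eq:J}
J=\frac2g\sum_j\sum_{i\ne j}\pi_j\epsilon_{ij}
\left[\ln\frac g{\epsilon_{ij}}+\psi\left(1+\frac{\epsilon_j}g\right)\right].
\end{equation}
Terms with $\epsilon_{ij}=0$ are omitted. By Eq.~\eqref{eq:f},
\begin{equation}\label{eq:J2}
1-J=\frac2g\sum_j\pi_j\epsilon_j\left[f(\epsilon_j/g)-h_j\right].
\end{equation}

\begin{theorem}\label{thm:bound}
For every $N\ge2$, every irreducible set of rates, and every $g>0$, the observer of Section~\ref{sec:model} satisfies $A\ge a\ge1-J$.
\end{theorem}

The number of alternatives does not enter the bound, except through the entropy of a single switch. As a check, take $N=2$ with equal rates $\epsilon=g/m$. Wonham's solution gives $1-a=K_0(2/m)/[K_0(2/m)+K_1(2/m)]$ in terms of modified Bessel functions. Both this expression and $J$ equal $(2/m)(\ln m+\psi(1))+o(1/m)$ as $m\to\infty$.

\subsection{Large environments}

We now fix $g$ and consider a sequence of environments with $N\to\infty$. The \emph{$r$-neighborhood} of a state is the rooted, weighted, directed graph formed by the states reachable from it in at most $r$ switches, together with all transitions out of them. A \emph{local observable}, $\varphi$, is a function of the $r$-neighborhood for some fixed $r$. It must be the same function for all $N$, unaffected by relabeling the states, and continuous in the nonzero rates. We call the sequence
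\begin{itemize}
\item \emph{sparse} if there are constants $0<c\le C$ such that all nonzero $\epsilon_{ij}$ are at least $c$, and all $\epsilon_j$ are at most $C$;
\item \emph{homogeneous} if every local observable obeys the law of large numbers,
\[
\lim_{T\to\infty}\limsup_{N\to\infty}{\rm Var}\left[\frac1T\int_0^T\varphi(H(t))\,\d t\right]=0;
\]
\item \emph{tree-like} if, for each $r$, with probability tending to one, distinct sequences of at most $r$ switches from $H(0)$ end in distinct states.
\end{itemize}
Homogeneity rules out environments made of large regions with different statistics. It holds whenever all states are equivalent under symmetries of the rates, as on rings and tori, since $\varphi$ is then constant. It also holds for tree-like sequences in which all states have the same list of outgoing rates.

\begin{theorem}\label{thm:exact}
For every $g>0$ and every sparse, homogeneous, tree-like sequence of environments,
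\[
a-\max\{1-J,\,0\}\longrightarrow0\qquad\text{as }N\to\infty .
\]
In particular, the accuracy $A$ tends to zero if and only if $\liminf J\ge1$.
\end{theorem}

Randomly wired environments provide examples. Fix positive probabilities $w_1,\dots,w_\Delta$, and draw independent, uniform cyclic permutations $\sigma_1,\dots,\sigma_\Delta$ of the $N$ states. Let $j$ switch to $\sigma_k(j)$ at rate $\epsilon w_k$. The chain is irreducible and $\pi$ is uniform. Exploring an $r$-neighborhood reveals a bounded number of endpoints, each uniform over $N-O(1)$ states. The expected fraction of states for which this exploration meets a state twice is thus $O(1/N)$, and all other neighborhoods are the same tree. Every subsequence therefore has a further subsequence satisfying the three conditions almost surely, and our limit theorems hold in probability over the wiring.

\subsection{A threshold for tracking}

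Suppose that all exit rates equal $\epsilon$. Set $m=g/\epsilon$, as in~\cite{vkj16}, and suppose that $\sum_j\pi_jh_j\to h$. Under the assumptions of Theorem~\ref{thm:exact},
\begin{equation}\label{eq:law}
a\longrightarrow\max\left\{1-\frac2m\left[h+\ln m+\psi\left(1+\frac1m\right)\right],\ 0\right\}.
\end{equation}
Random wiring realizes every $h\ge0$. By Theorem~\ref{thm:bound}, the right side is therefore the infimum of $a$ over all environments with common exit rate $g/m$ and mean entropy at most $h$.

When $h=0$ the limit is positive for all $m$. When $h>0$ it is positive exactly when $m>m_c$, where $m_c$ is the unique solution of
\[
f(1/m_c)=h .
\]
For two equally likely successors, $m_c\approx3.53$. The limiting mean belief rises continuously from zero at $m_c$. It behaves differently if the observer may use later evidence to judge earlier states. Let
\[
a^*=\lim_{T\to\infty}\frac1T\int_0^T\E\sum_i\Pr(H(t)=i\,|\,X_{[0,T]})^2\,\d t
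\]
be the mean belief with hindsight. The limit exists by stationarity and martingale convergence.

\begin{corollary}\label{cor:hind}
In the setting of Eq.~\eqref{eq:law} with $h>0$, we have $a^*\to0$ for $m<m_c$, and
\[
a^*\to1-\frac2m+\frac2{m^2}\,\psi'\left(1+\frac1m\right)\qquad\text{for }m>m_c .
\]
The last expression is strictly positive at $m=m_c$.
\end{corollary}

For two equally likely successors, the limit of $a^*$ jumps from $0$ to about $0.62$.

\section{Decision times in the free response protocol}

In the \emph{free response protocol} the observer chooses a stopping time $\tau$ and names a state $\widehat\imath$, using only the observations up to $\tau$. The response is correct if $\widehat\imath=H(\tau)$. The threshold rule stops at
\[
\tau_\theta=\inf\{t:\max_ip_i(t)\ge\theta\},\qquad0<\theta<1,
\]
and names the most probable state. It is correct with probability at least $\theta$. In a static environment with a uniform prior, $\tau_\theta\approx(2/g)\ln N$ for large $N$, which is Hick's law. The next theorem gives its counterpart in a changing environment, which need not be tree-like.

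\begin{theorem}\label{thm:hick}
Fix $g>0$, and consider a sparse, homogeneous sequence of environments with $\max_i\pi_i=N^{-1+o(1)}$.
\begin{enumerate}
\item[{\rm(i)}] For every fixed $\theta\in(0,1)$, the time $\tau_\theta$ is almost surely finite, and
\[
\frac{2\ln N}{g\,\tau_\theta}-a\longrightarrow0\qquad\text{in probability.}
\]
\item[{\rm(ii)}] Faster responses are almost never correct. For every $\delta>0$ and every sequence of rules $(\tau,\widehat\imath)$,
\[
\Pr\left(\widehat\imath=H(\tau),\ \tau\le\frac{2\ln N}{g\,(a+\delta)}\right)\longrightarrow0 .
\]
\end{enumerate}
\end{theorem}

The two protocols are thus governed by the same number. If $a$ stays away from zero, the decision time is the static one divided by $a$, and to leading order it does not depend on $\theta$. If the sequence is also tree-like and $J\to J_\infty$, then Theorem~\ref{thm:exact} gives, in probability,
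\[
\frac{\tau_\theta}{\ln N}\longrightarrow
\begin{cases}
\dfrac2{g\,(1-J_\infty)},&J_\infty<1,\\[2mm]
\infty,&J_\infty\ge1 .
\end{cases}
\]
In these environments Hick's law survives exactly when the limiting load is below one, and its slope diverges at the tracking threshold.

\section{Discussion}

We have shown that the performance of an ideal observer can be computed exactly in a class of large changing environments, without assuming weak noise or slow switching. Each switch uses up a definite amount of information, part for its time and part for its destination. What remains sets both the mean belief and the speed of decisions. The relation between the two protocols in Theorem~\ref{thm:hick} has no free parameters, and could serve as a benchmark in tracking experiments.

Several ideas in the proofs come from earlier work. The likelihood in Section~\ref{sec:seq} is the partition function of the polymer of O'Connell and Yor~\cite{oy01}. They proved a Burke property under pure noise by time reversal. Lemma~\ref{lem:burke} adapts their argument to observations that contain a signal, viewed from the true switching time. For equal rates, the function $f$ can also be read off by differentiating the moment exponents of Janjigian~\cite{janjigian15}. The comparison in Lemma~\ref{lem:gram} is closely related to the result of Aishwarya and Li that contracting a signal lowers the information it carries through Gaussian noise~\cite{al25}. Averaging over the noise away from a distinguished path is a standard method for branching walks and polymers~\cite{lyons97,birkner04}. The competition between signal and branching entropy is familiar from trees in discrete time~\cite{derrida88,arias08,kim24,gerbino25}.

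Our assumptions leave several questions open. The exact formula concerns $a$. It determines the threshold for $A$, but gives the value of $A$ only within the bounds of Eq.~\eqref{eq:Aa}. Tree-like environments do not allow immediate returns, so for walks on undirected graphs we have the lower bound and the law for decision times, but no closed form. Environments with all-to-all switching, such as those simulated in~\cite{vkj16}, are not sparse, and of our three theorems only the first applies to them. Below the threshold we have shown that decision times grow faster than $\ln N$, but have not found their order. Finally, we have assumed that the observer knows the switching rates.

\appendix

\begin{center} {\bf APPENDIX} \end{center}

\noindent
We begin with identities for likelihood ratios and a comparison principle. We then solve the case of a known sequence and deduce the general bound. Next we determine how the likelihood grows in a large environment, which yields both the exact formula and the decision times. Throughout, time is measured in units of $1/g$, so that $g=1$. We write $x_+=\max\{x,0\}$, and $\G_t$ for the history of $(H,W)$ up to time $t$.

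\section{Likelihood ratios and a comparison principle}\label{app:prelim}

For a candidate path $H'$, let
\[
L_{s,t}(H')=\exp\left(\sum_i\int_s^t\ind\{H'=i\}\,\d X_i-\frac{t-s}2\right).
\]
Let $O$ be the length of time in $[s,t]$ during which $H'=H$. Given both paths and the noise up to time $s$, the variable $\ln L_{s,t}$ is Gaussian with mean $O-(t-s)/2$ and variance $t-s$. Under this conditioning,
\begin{equation}\label{eq:mom}
\E\,L_{s,t}=\e^{O}\le\e^{t-s},\qquad\E\,L_{s,t}^{-1}\le\e^{t-s}.
\end{equation}
We use $\E'$ for the average over an independent copy $H'$ of the chain, with $H$ and $X$ held fixed. With $H'$ stationary, $Z_t=\E'L_{0,t}(H')$ is the likelihood ratio of the observations against pure noise. Hence $1/Z_t$ is a martingale of mean one.

Standard filtering theory~\cite{ls01} shows that $\nu=X-\int p\,\d t$ is a Wiener process in the filtration of the observations, and that
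\begin{align}
\d\ln Z&=p\cdot\d\nu+\tfrac12|p|^2\d t,\label{eq:dZ}\\
\d p_i&=\Big(\sum_{j\ne i}\epsilon_{ij}p_j-\epsilon_ip_i\Big)\d t+p_i\,(\d\nu_i-p\cdot\d\nu).\label{eq:dp}
\end{align}
The first equation gives Duncan's formula~\cite{duncan70},
\begin{equation}\label{eq:duncan}
\E\ln Z_t=\frac12\int_0^t\E|p(s)|^2\d s,\qquad\text{so that}\qquad a=\lim_{t\to\infty}\frac2t\,\E\ln Z_t .
\end{equation}
By Eq.~\eqref{eq:dp} and It\^o's formula, the drift of $\Phi_k=\sum_ip_i^k$, for $k\ge2$, is at least
\begin{equation}\label{eq:drift}
\sum_ip_i^k\left[\tfrac12k(k-1)(1-p_i)^2-k\epsilon_i\right].
\end{equation}

To prove Eq.~\eqref{eq:Aa}, let $y=\max_ip_i$. Since $y^2\le|p|^2\le y$, we have $a\le A\le\sqrt a$ and $y-|p|^2\le y(1-y)$. As $\Phi_2$ is bounded, Eq.~\eqref{eq:drift} shows that the long-run time average of $\E[y^2(1-y)^2]$ is at most $2\bar\epsilon$. The Cauchy--Schwarz inequality gives $A-a\le\sqrt{2\bar\epsilon}$.

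We will also compare different ways of encoding a random element $\omega$. A \emph{signal} is a function $u(\omega)\in L^2(\mathbb R_+;\ell^2)$ with $\E\|u\|^2<\infty$, observed in independent white noise. Let $D(u)$ be the divergence of the observations from pure noise, and $I(u)$ their mutual information with $\omega$. Then $D(u)=\frac12\E\|u\|^2-I(u)$. We use the following identity of Guo, Shamai and Verd\'u~\cite{gsv05}, proved in abstract Wiener space by Zakai~\cite{zakai05}. If $\widehat u$ is the conditional mean of $u$ given the noisy observation of $\sqrt s\,u$, then
\begin{equation}\label{eq:immse}
\frac{\d}{\d s}I(\sqrt s\,u)=\tfrac12\E\|u-\widehat u\|^2,\qquad\text{or equivalently}\qquad
\frac{\d}{\d s}D(\sqrt s\,u)=\tfrac12\E\|\widehat u\|^2 .
\end{equation}

\begin{lemma}\label{lem:gram}
For any signals $u_0,u_1$ there is a pair $(\omega,\omega')$, each with the law of $\omega$, such that
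\[
D(u_1)-D(u_0)=\tfrac12\E\left[\langle u_1(\omega),u_1(\omega')\rangle-\langle u_0(\omega),u_0(\omega')\rangle\right].
\]
\end{lemma}

\begin{proof}
Observe $\sqrt{s_0}\,u_0$ and $\sqrt{s_1}\,u_1$ in independent noises, and let $F(s_0,s_1)$ be the divergence of the joint record. Apply Eq.~\eqref{eq:immse} to one observation, conditionally on the other. This gives
\[
\partial F/\partial s_j=\tfrac12\E\|\widehat u_j\|^2=\tfrac12\E\langle u_j(\omega),u_j(\omega')\rangle,
\]
where $\omega,\omega'$ are independent draws from the posterior given both observations. The observations can be realized as $s_ju_j$ plus a cylindrical Wiener process at time $s_j$. The two derivatives are therefore monotone and, by martingale convergence, continuous in each variable. Hence they are jointly continuous. Now integrate the derivative of $F(1-s,s)$ over $s\in[0,1]$, and mix the laws of $(\omega,\omega')$ over $s$.
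\end{proof}

\section{The cost of unknown switching times}\label{app:burke}

We call $\alpha(s)=\exp(\widehat W(s)-|s|/2)$, $s\in\mathbb R$, a \emph{tent} if $\widehat W$ is a standard two-sided Wiener process with $\widehat W(0)=0$. The integral of a tent over each half-line is distributed as $2$ divided by a standard exponential variable~\cite{dufresne90}. Thus $\ln\int\alpha$ is integrable, and we let $c_0$ be its mean. In this section all noises are extended to negative times.

\begin{lemma}\label{lem:burke}
Let a tent $\alpha$, an exponential time $\tau$ of rate $q>0$, and a two-sided Wiener process $W$ be independent. Set $\d X=\ind_{[0,\tau)}\d t+\d W$ and
\[
\beta(t)=q\int_{-\infty}^t\alpha(s)\exp\left[X(t)-X(s)-(q+\tfrac12)(t-s)\right]\d s .
\]
Then $\beta(\tau+\cdot)/\beta(\tau)$ is a tent, and $\E\ln\beta(\tau)=f(q)$. Moreover, $q/\beta(0)$ has the gamma distribution with shape $q+1$.
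\end{lemma}

\begin{proof}
The processes $V=\widehat W-W$ and $U=\widehat W+W$ are independent Wiener processes with variance $2$ per unit time. Let $u=\ln(q\alpha/\beta)$. The definition of $\beta$ gives $\d\ln\beta=\d X+(\e^u-q-\frac12)\d t$. Therefore
\begin{equation}\label{eq:u}
\d u=(\kappa-\e^u)\,\d t+\d V,\qquad
\kappa=\begin{cases}q+1,&t<0,\\ q-1,&0<t<\tau,\\ q,&t>\tau .\end{cases}
\end{equation}
For constant $\kappa>0$, this equation defines a reversible, ergodic diffusion with invariant density $\exp(\kappa u-\e^u)/\Gamma(\kappa)$. In equilibrium $\e^u$ is gamma distributed with shape $\kappa$. We write $\E_\kappa$ for the expectation under the stationary version on $\mathbb R$. For $t\le0$ we have $\e^{-u(t)}=\int_{-\infty}^t\e^{V(s)-V(t)-(q+1)(t-s)}\d s$, so $u$ is stationary up to time $0$. This proves the last assertion.

We next find the law of $u$ looking back from $\tau$. Lowering $\kappa$ from $q+1$ to $q-1$ on $[0,t]$ has the Girsanov density
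\[
\e^{-V(t)-t}=\exp\left(u(0)-u(t)+qt-\int_0^t\e^u\right).
\]
Multiply by the density $q\e^{-qt}$ of $\tau$, and shift time by $t$ using stationarity. For every nonnegative functional $F$ of a path on $[0,\infty)$, we obtain
\begin{align*}
\E\,F(u(\tau-\cdot))
&=q\,\E_{q+1}\left[F(u(-\,\cdot))\,\e^{-u(0)}\int_0^\infty\e^{u(-t)}\exp\left(-\int_{-t}^0\e^u\right)\d t\right]\\
&=q\,\E_{q+1}\left[F(u(-\,\cdot))\,\e^{-u(0)}\right].
\end{align*}
The integral over $t$ equals one because $\int_{-\infty}^0\e^u=\infty$. The factor $q\e^{-u(0)}$ turns the invariant density for $\kappa=q+1$ into that for $\kappa=q$. By reversibility, $u(\tau-\cdot)$ is thus the diffusion with $\kappa=q+1$, started with $\e^{u(\tau)}$ gamma distributed with shape $q$. In particular,
\[
V^-(s)=u(\tau-s)-u(\tau)-\int_{\tau-s}^\tau(q+1-\e^u)\,\d t,\qquad s\ge0,
\]
is a Wiener process of variance $2$, independent of $u(\tau)$.

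It also follows that $u(\tau+\cdot)$ is the stationary diffusion with $\kappa=q$. Define
\[
V^+(s)=u(\tau)-u(\tau+s)-\int_\tau^{\tau+s}(q-\e^u)\,\d t,\qquad s\ge0 .
\]
For each $S>0$, the process $V^+(S)-V^+(S-\cdot)$ is the noise driving the reversed diffusion $u(\tau+S-\cdot)$ on $[0,S]$. Hence $V^+$ is also a Wiener process of variance $2$. It depends only on $u(\tau)$ and the increments of $V$ after $\tau$, so it is independent of $V^-$.

Adding $\d\ln\beta=\d\ln\alpha-\d u$ to our first expression for $\d\ln\beta$ gives
\[
2\,\d\ln\beta=\d(\ln\alpha+X)+(\e^u-q-\tfrac12)\,\d t-\d u .
\]
The process $\ln\alpha+X$ has noise $U$, with drift $\frac12$ before $\tau$ and $-\frac12$ after $\tau$. Integrating from $\tau$ in either direction, we find
\[
2\ln\frac{\beta(\tau\pm s)}{\beta(\tau)}=U(\tau\pm s)-U(\tau)\pm V^\pm(s)-s,\qquad s\ge0 .
\]
Since $U$ is independent of $(V,\tau)$, this shows that $\beta(\tau+\cdot)/\beta(\tau)$ is a tent. Finally,
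$\E\ln\beta(\tau)=\ln q+\E\ln\alpha(\tau)-\E\,u(\tau)=\ln q-1/(2q)-\psi(q)$.
\end{proof}

\emph{Proof of Proposition~\ref{prop:seq}.}
Let $0=t_0<\dots<t_n$ be the endpoints of the epochs. Define
\[
z_k(s,t)=\epsilon_k\exp\left[X_k(t)-X_k(s)-(\epsilon_k+\tfrac12)(t-s)\right]\ind\{s<t\},
\]
and let $Y(s)=\int z_0(s,s_1)\cdots z_{n-1}(s_{n-1},s_n)\,\d s_1\cdots\d s_n$. Then $Y(0)$ is the likelihood ratio of the record, so $D_n=\E\ln Y(0)$. Under pure noise each $Y(s)$ has mean one.

Take an independent tent $\beta_0=\alpha$, and put $\beta_{k+1}(t)=\int\beta_k(s)z_k(s,t)\,\d s$. The duration $t_{k+1}-t_k$ and the noise $W_k(t_k+\cdot)-W_k(t_k)$ are independent of each other and of $(\beta_k,t_k)$. By Lemma~\ref{lem:burke} and induction, $\beta_n(t_n+\cdot)/\beta_n(t_n)$ is a tent, and $\E\ln\beta_n(t_n)=\sum_kf(\epsilon_k)$. Consequently,
\[
\bar Y:=\frac{\int\alpha(s)Y(s)\,\d s}{\int\alpha}=\frac{\int\beta_n}{\int\alpha}
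\qquad\text{satisfies}\qquad\E\ln\bar Y=\sum_kf(\epsilon_k).
\]
The mean of $\bar Y/Y(0)$ equals the mean of $\bar Y$ under pure noise, which is one. Jensen's inequality gives $D_n\ge\E\ln\bar Y$.

For $s<0$, restricting the integral defining $Y(s)$ to $s_1>0$ shows that $Y(s)\ge Y(0)z_0(s,0)/\epsilon_0$. Hence $\bar Y\int\alpha\ge Y(0)\beta_1(0)/\epsilon_0$. By Lemma~\ref{lem:burke}, $\E\ln(\epsilon_0/\beta_1(0))=\psi(1+\epsilon_0)$. Taking logarithms and expectations gives the upper bound. \hfill$\Box$

\section{The bound for every environment}\label{app:bound}

Let $S=(S_0,S_1,\dots)$ be the sequence of states visited by $H$, and let $n_t$ be the number of switches in $[0,t]$. Write $q_k=\epsilon_{S_k}$, and let $\rho_k=\epsilon_{S_{k+1}S_k}/q_k$ be the probability of the destination chosen on leaving $S_k$. Consider the \emph{counting signal} on $[0,T]$, in which channel $k$ is active while $n_t=k$. Let $\widetilde D_T(S)$ be its divergence from pure noise, conditionally on $S$.

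\begin{lemma}\label{lem:time}
For $T\ge1$,
\[
\E\,\widetilde D_T(S)+\E\sum_{k<n_T}\ln\rho_k=\tfrac12(1-J)T+O(\sqrt T).
\]
The implied constant depends only on positive lower and upper bounds for the exit rates.
\end{lemma}

\begin{proof}
Given $S$, let $n$ be the least integer with $\sum_{k<n}1/q_k\ge T$. The time $t_n$ of the $n$th switch then has conditional mean $T+O(1)$ and variance $O(T)$. Ending the counting signal at $t_n$ instead of $T$ changes its inner product with any other realization by at most $|t_n-T|$. Lemma~\ref{lem:gram} and Proposition~\ref{prop:seq} therefore give
\[
\widetilde D_T(S)=\sum_{k<n}f(q_k)+O(\sqrt T).
\]
The process $\sum_{k<n_t}1/q_k-t$ is a martingale with variance $O(t)$. It follows that $\E|n-n_T|=O(\sqrt T)$, so we may replace $n$ by $n_T$ in the expected sum. By stationarity, the expected number of switches from $j$ to $i$ in $[0,T]$ is $T\pi_j\epsilon_{ij}$. Hence
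\[
\E\sum_{k<n_T}\left[f(q_k)+\ln\rho_k\right]=T\sum_j\pi_j\epsilon_j\left[f(\epsilon_j)-h_j\right],
\]
and Eq.~\eqref{eq:J2} completes the proof.
\end{proof}

\emph{Proof of Theorem~\ref{thm:bound}.}
Let $D_T(S)$ be the divergence of the actual observations on $[0,T]$ from pure noise, conditionally on $S$. Two paths with the same $S$ are in the same state whenever they have switched equally often. The inner products of the actual signal thus dominate those of the counting signal, and Lemma~\ref{lem:gram} gives $D_T(S)\ge\widetilde D_T(S)$. By the chain rule for divergence,
\[
\E\ln Z_T=\E\,D_T(S)-I(S;X_{[0,T]}).
\]
Given the word $(S_0,\dots,S_{n_T})$, the rest of $S$ is independent of $X_{[0,T]}$. The mutual information is therefore at most the entropy of this word. Assign to each word with $n$ switches the probability $\Pr(n_T=n)N^{-1}\prod_{k<n}\rho_k$. Gibbs' inequality bounds the entropy by
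\[
\ln N-\E\sum_{k<n_T}\ln\rho_k+O(\ln T),
\]
since a nonnegative integer variable with mean $O(T)$ has entropy $O(\ln T)$. Now apply Lemma~\ref{lem:time}, divide by $T$, and let $T\to\infty$ in Eq.~\eqref{eq:duncan}. This gives $a\ge1-J$. \hfill$\Box$

\section{Growth of the likelihood in large environments}\label{app:growth}

Start the copy $H'$ at time $s$ from the true state $H(s)$, and define
\[
Z_{s,t}=\E'\left[L_{s,t}(H')\right],\qquad M_{s,t}=\E'\left[L_{s,t}(H');\,H'(t)=H(t)\right].
\]
Thus $Z_{s,t}$ is the likelihood ratio of the increments of $X$ on $[s,t]$, conditionally on $\G_s$. Clearly $M_{s,t}\le Z_{s,t}$, and the Markov property gives $M_{s,u}\ge M_{s,t}M_{t,u}$ for $s\le t\le u$.

Eq.~\eqref{eq:dZ} holds for $Z_{s,t}$, with $p$ replaced by the posterior of an observer who also knows $\G_s$. The conditional mean of that posterior given the observations is $p$. By Jensen's inequality, for any event $\mathcal E$ determined by $X_{[0,s]}$,
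\begin{equation}\label{eq:genie}
\frac12\,\E\left[\int_s^t|p|^2\,\d u;\,\mathcal E\right]\le\E\left[\ln Z_{s,t};\,\mathcal E\right].
\end{equation}
It follows that, for every $T>0$,
\begin{equation}\label{eq:sandwich}
\E\ln M_{0,T}\le\tfrac12aT\le\E\ln Z_{0,T}.
\end{equation}
For the second inequality, take $t=s+T$ and the sure event in Eq.~\eqref{eq:genie}, and let $s\to\infty$. For the first, use $Z_{BT}\ge\pi_{H(0)}\prod_{b<B}M_{bT,(b+1)T}$, and let $B\to\infty$ in Eq.~\eqref{eq:duncan}.

We will show that the two bounds, per unit time, agree in the limit once the lower one is replaced by its positive part. We first need a truncation.

\begin{lemma}\label{lem:trunc}
Fix $T_0>0$ and the sparsity constants $c,C$. The following hold uniformly over all finite or countable environments with these constants, and all initial states.
\begin{enumerate}
\item[{\rm(i)}] $\E M_{0,t}$ and $\E M_{0,t}^{-1/2}$ are bounded for $t\le T_0$.
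\item[{\rm(ii)}] For each $\delta>0$ there is a bounded, $\G_{T_0}$-measurable variable $Y$ such that $\E|\ln M_{0,T_0}-Y|\le\delta$ and $\E[Y\,|\,H(0)]$ is a local observable. The bound and the observable do not depend on the environment.
\end{enumerate}
\end{lemma}

\begin{proof}
Eq.~\eqref{eq:mom} gives $\E M_{0,t}\le\e^t$. Let $P_t(i,j)$ be the probability of passing from $i$ to $j$ in time $t$. Jensen's inequality and Eq.~\eqref{eq:mom} give $\E[M_{0,t}^{-1}\,|\,H]\le\e^t/P_t(H(0),H(t))$. At most $(C/c)^n$ states can be reached in exactly $n$ switches, and $\Pr(n_t=n)\le(Ct)^n/n!$. Starting from $i$, we therefore have
\[
\E M_{0,t}^{-1/2}\le\e^{t/2}\sum_jP_t(i,j)^{1/2}\le\e^{t/2}\sum_{n\ge0}\left[\frac{(C^2t/c)^n}{n!}\right]^{1/2}.
\]
This proves (i).

For (ii), let $M^{(r)}$ be the part of $M_{0,T_0}$ contributed by paths $H'$ with at most $r$ switches. If $n_{T_0}\le r$, let $Y$ be $\ln M^{(r)}$ clipped to $[-R,R]$. Otherwise let $Y=0$. By (i), clipping $\ln M_{0,T_0}$ causes an error of at most $\delta/2$ in $L^1$ when $R$ is large. The clipped logarithm is a Lipschitz function, and Eq.~\eqref{eq:mom} gives $\E[M_{0,T_0}-M^{(r)}]\le\e^{T_0}\Pr(n_{T_0}>r)$. The remaining error is thus at most $\delta/2$ for large $r$. The conditional law of $Y$ depends only on the $r$-neighborhood of $H(0)$. The densities of paths with at most $r$ switches are continuous in the rates, so its mean is continuous by dominated convergence.
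\end{proof}

Now take a sparse, homogeneous sequence. To prove Theorems~\ref{thm:exact} and~\ref{thm:hick}, it suffices to show that every subsequence has a further subsequence along which they hold. By Lemma~\ref{lem:trunc}(i) we may thus assume that
\[
\Lambda(T)=\lim_{N\to\infty}\E\ln M_{0,T}
\]
exists for each positive integer $T$. This sequence is superadditive, and $\Lambda(T)\le T/2$ by Eq.~\eqref{eq:sandwich}. Hence $\lambda=\lim_T\Lambda(T)/T=\sup_T\Lambda(T)/T$ is finite and at most $\frac12$.

\begin{proposition}\label{prop:growth}
There are times $T_N\to\infty$, with $T_N=o(\ln N)$, such that
\begin{equation}\label{eq:upper}
\E\left(\ln Z_{0,T_N}-\lambda_+T_N\right)_+=o(T_N).
\end{equation}
Moreover, $a\to2\lambda_+$.
\end{proposition}

\begin{proof}
\emph{Step 1: A law of large numbers for $M$.} We claim that, along integers $T$,
\begin{equation}\label{eq:lln}
\lim_{T\to\infty}\limsup_{N\to\infty}\E\left|T^{-1}\ln M_{0,T}-\lambda\right|=0 .
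\end{equation}
We follow the usual argument for convergence in mean in the subadditive ergodic theorem~\cite{kingman68}. Fix an integer $T_0$. Cut $[0,T]$ along a grid of spacing $T_0$, and average over the offset of the grid. Supermultiplicativity gives
\[
\ln M_{0,T}\ge\frac1{T_0}\int_0^{T-T_0}\ln M_{s,s+T_0}\,\d s-R_T .
\]
Here $R_T$ comes from the two end pieces, and $\E|R_T|$ is bounded in $T$ and $N$ by Lemma~\ref{lem:trunc}(i).

Replace the integrand by the time shift $Y_s$ of the variable in Lemma~\ref{lem:trunc}(ii), and write $\E[Y_s\,|\,\G_s]=\varphi(H(s))$. The variables $Y_s-\varphi(H(s))$ are bounded, and are uncorrelated at lags exceeding $T_0$. Their time average has variance $O(1/T)$, uniformly in $N$. The time average of $\varphi(H(s))$ concentrates by homogeneity. Since $\delta$ in Lemma~\ref{lem:trunc} is arbitrary,
\[
\lim_{T\to\infty}\limsup_{N\to\infty}\E\left(\Lambda(T_0)/T_0-T^{-1}\ln M_{0,T}\right)_+=0 .
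\]
Letting $T_0\to\infty$, we may replace $\Lambda(T_0)/T_0$ by $\lambda$. As the limiting mean $\Lambda(T)/T$ is at most $\lambda$, Eq.~\eqref{eq:lln} follows.

\emph{Step 2: From $M$ to $Z$.} Fix an integer $B$, and let $T=B\ell$ with $\ell$ a large integer. Classify the paths $H'$ by the last of the intervals $I_b=[b\ell,(b+1)\ell]$, $0\le b<B$, in which they meet $H$. Every path meets $H$ at time $0$, so this gives a decomposition $Z_{0,T}=\sum_bZ^{(b)}$. Put $s_b=(b+2)\ell$ and
\begin{align*}
F_b&=\E'\left[L_{0,b\ell}(H');\,H'\text{ meets }H\text{ in }I_b\right],\\
F_b^*&=\E'\left[L_{0,b\ell}(H');\,H'(s_b)=H(s_b)\right].
\end{align*}
We compare $Z^{(b)}$ with $F_b$, then $F_b$ with $F_b^*$, and then $F_b^*$ with $M_{0,s_b}$.

A path in class $b$ agrees with $H$ for at most a time $\ell$ in $[b\ell,T]$. Condition on $H$ and on the noise up to $b\ell$. By Eq.~\eqref{eq:mom}, the conditional mean of $Z^{(b)}$ is at most $\e^\ell F_b$. Hence $Z^{(b)}\le\e^{2\ell}F_b$, except with probability at most $\e^{-\ell}$.

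Next, $H$ switches at most $4C\ell$ times in $[b\ell,s_b]$, with probability tending to one as $\ell\to\infty$, uniformly in $N$. On this event, consider a copy that meets $H$ at a time $s\in I_b$. It has a time $t=s_b-s\in[\ell,2\ell]$ in which to repeat the $n\le4C\ell$ remaining switches of $H$. It makes exactly these switches with probability at least
\[
\e^{-Ct}\frac{(ct)^n}{n!}\ge\e^{-2C\ell}\left(\frac c{4C}\right)^{4C\ell}=:\e^{-C_1\ell}.
\]
The strong Markov property of $H'$ at its first meeting with $H$ in $I_b$ gives $F_b\le\e^{C_1\ell}F_b^*$.

Finally, $M_{0,s_b}/F_b^*$ is an average of $L_{b\ell,s_b}(H')$, with weights determined by $H$ and the noise up to $b\ell$. By Jensen's inequality and Eq.~\eqref{eq:mom}, its reciprocal has mean at most $\e^{2\ell}$. So $F_b^*\le\e^{3\ell}M_{0,s_b}$, except with probability at most $\e^{-\ell}$.

Combine these three bounds, and apply Eq.~\eqref{eq:lln} at the $B$ times $s_b$. With probability tending to one as $N\to\infty$ and then $\ell\to\infty$,
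\[
\ln Z_{0,T}\le\max_{b<B}\ln M_{0,s_b}+(C_1+5)\ell+\ln B\le\lambda_+T+(C_1+7)\ell .
\]
Since $\E Z_{0,T}\le\e^T$, the variables $T^{-1}(\ln Z_{0,T})_+$, $T\ge1$, are uniformly integrable. Therefore
\[
\limsup_{\ell\to\infty}\,\limsup_{N\to\infty}\E\left(T^{-1}\ln Z_{0,T}-\lambda_+\right)_+\le(C_1+7)/B .
\]
Letting $B$ and $\ell$ grow sufficiently slowly with $N$, by a diagonal choice, gives Eq.~\eqref{eq:upper}.

Eqs.~\eqref{eq:sandwich} and~\eqref{eq:upper} show that $\limsup a\le2\lambda_+$. Eq.~\eqref{eq:sandwich} also gives $\liminf a\ge2\Lambda(T)/T$ for every integer $T$. As $a\ge0$, we conclude that $a\to2\lambda_+$.
\end{proof}

\section{Tree-like environments}\label{app:tree}

\emph{Proof of Theorem~\ref{thm:exact}.}
We continue along the subsequence chosen above. Sparsity keeps $J$ bounded, so we may also assume that $J\to J_\infty$. By Theorem~\ref{thm:bound} and Proposition~\ref{prop:growth}, it is enough to show that $2\lambda\le1-J_\infty$.

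Unfold the environment by taking as its state the whole word $(S_0,\dots,S_{n_t})$, and give each word its own channel. The unfolded chain has the same sparsity constants. Let $\widetilde M_{0,T}$ be the analogue of $M_{0,T}$ for it. For each $r$, the $r$-neighborhoods of the initial states in the two chains are isomorphic with probability tending to one. Lemma~\ref{lem:trunc}(ii) then gives $\E\ln\widetilde M_{0,T}\to\Lambda(T)$ for each integer $T$.

In the unfolded chain, a copy that ends in the true state must have chosen the same $n_T$ destinations as $H$. Hence
\[
\widetilde M_{0,T}\le\widetilde Z_T\prod_{k<n_T}\rho_k,
\]
where $\widetilde Z_T$ is the average of $L_{0,T}$ over copies conditioned to follow the sequence $S$. Given $S$, this average is the likelihood ratio of the counting signal, so $\E[\ln\widetilde Z_T\,|\,S]=\widetilde D_T(S)$. Lemma~\ref{lem:time} yields $\Lambda(T)\le\frac12(1-J_\infty)T+O(\sqrt T)$, and thus $2\lambda\le1-J_\infty$. The assertion about $A$ follows from Eq.~\eqref{eq:Aa}. \hfill$\Box$

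\emph{Proof of Corollary~\ref{cor:hind}.}
For this proof, measure time so that $\epsilon=1$ and $g=m$. By Eq.~\eqref{eq:immse}, the derivative of $(2/T)\E\ln Z_T$ with respect to $m$ is the time average appearing in the definition of $a^*$. This derivative increases with $m$, so the function is convex. As $T\to\infty$ the function tends to $ma$, and its derivative tends to $a^*$. Thus $a^*$ lies between the left and right difference quotients of $m\mapsto ma$.

The assumptions on the sequence do not involve $g$. By Eq.~\eqref{eq:law}, $ma$ therefore tends to $2(f(1/m)-h)_+$ for every $m>0$. It follows that $a^*$ tends to the derivative of this function at each $m\ne m_c$. For $m>m_c$ the derivative is $-2f'(1/m)/m^2$, which is the stated expression and is positive for all $m$. \hfill$\Box$

\section{Decision times}\label{app:hick}

We prove Theorem~\ref{thm:hick} along the subsequence of Appendix~\ref{app:growth}, on which $a\to2\lambda_+$. Let $T=T_N$ be as in Proposition~\ref{prop:growth}, and write $Z_{[b]}=Z_{bT,(b+1)T}$. For a fixed $x>0$, let $t=BT$ be the first multiple of $T$ exceeding $1+x\ln N$. Then $t=(x+o(1))\ln N$.

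\emph{Step 1: If $x\lambda_+<1$, then $Z_t\to1$ in probability.}
Let $\sigma$ be the first time at which an independent stationary copy $H'$ meets $H$. The stationary pair enters the diagonal at the same rate as it leaves, namely $2\sum_i\pi_i^2\epsilon_i$. Hence
\[
\Pr(\sigma<t)\le(1+2Ct)\max_i\pi_i=N^{-1+o(1)} .
\]
Write $Z_t=U_0+U$, with $U=\sum_{b=1}^BU_b$ and
\[
U_0=\E'[L_{0,t}(H');\,\sigma\ge t],\qquad U_b=\E'[L_{0,t}(H');\,(b-1)T\le\sigma<bT].
\]
By Eq.~\eqref{eq:mom}, $\E U_0\le1$.

Let $G_b=\prod_{k=b}^{B-1}Z_{[k]}$. Given $\G_{kT}$, dividing by $Z_{[k]}$ turns the law of the observations in block $k$ into that of pure noise. The variable $U_b$ depends only on $X$ and on $H$ up to time $bT$. We can thus integrate out the blocks $k=B-1,\dots,b$ in turn. Each factor of $L$ has mean one under pure noise, so
\begin{align*}
\E[U_b/G_b]&=\E\,\E'[L_{0,bT}(H');\,(b-1)T\le\sigma<bT]\\
&\le\e^T\Pr((b-1)T\le\sigma<bT),
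\end{align*}
again by Eq.~\eqref{eq:mom}. Since $T=o(\ln N)$, the sum $\sum_bU_b/G_b$ has mean at most $N^{-1+o(1)}$. On the other hand,
\[
\max_b\ln G_b\le\lambda_+t+\sum_{k<B}\left(\ln Z_{[k]}-\lambda_+T\right)_+ .
\]
The last sum has mean $o(\ln N)$, by stationarity and Eq.~\eqref{eq:upper}. As $x\lambda_+<1$, it follows that $U\to0$ in probability.

The variable $Z_t+1/Z_t-2$ is nonnegative, and $\E[1/Z_t]=1$. For each $\eta>0$ we thus have
\[
\E[Z_t+1/Z_t-2;\,U\le\eta]\le\eta+2\Pr(U>\eta).
\]
Hence $Z_t\to1$ in probability.

\emph{Step 2: Early responses fail.}
We keep $x\lambda_+<1$. By Step~1 and Scheff\'e's lemma, $1/Z_t\to1$ in $L^1$. By Doob's inequality, the continuous martingale $1/Z_s$ tends to one uniformly on $[0,t]$, in probability. Its quadratic variation, $\int_0^tZ_s^{-2}|p|^2\d s$, then tends to zero in probability, and so does $\int_0^t|p|^2\d s$.

By Eq.~\eqref{eq:dp}, each $p_i$ has drift at least $-C$ and quadratic variation rate at most $2$. Consider the first time at which some $p_i$ is at least a given $\eta>0$. With conditional probability at least $\frac12$, it stays above $\eta/2$ for a further time $s_\eta\in(0,1)$ that does not depend on $N$. Therefore
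\[
\Pr\Big(\sup_{s\le x\ln N}\max_ip_i(s)\ge\eta\Big)\le2\Pr\Big(\int_0^t|p|^2\d s\ge s_\eta\eta^2/4\Big)\longrightarrow0 .
\]
At a stopping time of the observations, $p(\tau)$ is the conditional law of $H(\tau)$. Thus every rule satisfies
\[
\Pr\left(\widehat\imath=H(\tau),\ \tau\le x\ln N\right)\le\E\sup_{s\le x\ln N}\max_ip_i(s)\longrightarrow0 .
\]
Taking $x=2/(2\lambda_++\delta/2)$ proves part (ii). We have also shown that
\begin{equation}\label{eq:late}
\Pr(\tau_\theta\le x\ln N)\to0\qquad\text{whenever }x\lambda_+<1 .
\end{equation}

\emph{Step 3: The threshold is reached on time.}
Choose an integer $k$ with $\frac12k(k-1)(1-\theta)^2-kC\ge1$. By Eq.~\eqref{eq:drift}, the drift of $\Phi_k$ is at least $\Phi_k$ before $\tau_\theta$. Since $\Phi_k\le1$, we obtain $\E\int_0^{\tau_\theta}\Phi_k\,\d s\le1$. In particular $\tau_\theta$ is almost surely finite, because $\Phi_k\ge N^{1-k}$. If $\lambda_+=0$, then Eq.~\eqref{eq:late} proves part (i).

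Suppose that $\lambda>0$, fix $x>1/\lambda$, and let $\tau=\min\{\tau_\theta,t\}$. Since $|p|^2\le\max_ip_i\le\Phi_k^{1/k}$, H\"older's inequality gives
\[
\E\int_0^\tau|p|^2\d s\le t^{1-1/k}=o(\ln N).
\]
To bound the integral after $\tau$, apply Eq.~\eqref{eq:genie} to block $b$ with $\mathcal E=\{\tau\le bT\}$. Together with Eq.~\eqref{eq:upper}, this gives
\[
\frac12\E\int_\tau^t|p|^2\d s\le\frac T2+\sum_{b<B}\E[\ln Z_{[b]};\,\tau\le bT]\le\lambda\,\E[t-\tau]+o(\ln N).
\]
On the other hand, $Z_t\ge\pi_{H(0)}Z_{0,t}$. Eqs.~\eqref{eq:duncan} and~\eqref{eq:sandwich} imply that
\[
\frac12\E\int_0^t|p|^2\d s\ge\frac{at}2-\ln N=\lambda t-\ln N+o(\ln N).
\]
The last three displays yield $\lambda\,\E\tau\le(1+o(1))\ln N$. By Eq.~\eqref{eq:late}, the negative part of $\tau/\ln N-1/\lambda$ tends to zero in mean. The bound on $\E\tau$ shows that the positive part does too. Since $x>1/\lambda$, we conclude that $\tau_\theta/\ln N\to1/\lambda$ in probability. As $a\to2\lambda$, this proves part (i). \hfill$\Box$

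\begin{thebibliography}{99}

\bibitem{agaskar15} {\sc A.~Agaskar and Y.~M. Lu}, {\em Optimal detection of random walks on graphs: Performance analysis via statistical physics}, arXiv:1504.06924, 2015.

\bibitem{al25} {\sc G.~Aishwarya and D.~Li}, {\em The Kneser--Poulsen phenomena for entropy}, Int. Math. Res. Not., (2025).

\bibitem{arias08} {\sc E.~Arias-Castro, E.~J. Cand\`es, H.~Helgason, and O.~Zeitouni}, {\em Searching for a trail of evidence in a maze}, Ann. Statist., 36 (2008), pp.~1726--1757.

\bibitem{birkner04} {\sc M.~Birkner}, {\em A condition for weak disorder for directed polymers in random environment}, Electron. Commun. Probab., 9 (2004), pp.~22--25.

\bibitem{derrida88} {\sc B.~Derrida and H.~Spohn}, {\em Polymers on disordered trees, spin glasses, and traveling waves}, J. Stat. Phys., 51 (1988), pp.~817--840.

\bibitem{dufresne90} {\sc D.~Dufresne}, {\em The distribution of a perpetuity, with applications to risk theory and pension funding}, Scand. Actuar. J., (1990), pp.~39--79.

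\bibitem{duncan70} {\sc T.~E. Duncan}, {\em On the calculation of mutual information}, SIAM J. Appl. Math., 19 (1970), pp.~215--220.

\bibitem{gerbino25} {\sc F.~Gerbino, G.~Giachetti, P.~Le~Doussal, and A.~De~Luca}, {\em Measurement-induced phase transition in state estimation of chaotic systems and the directed polymer}, arXiv:2501.00547, 2025.

\bibitem{glaze15} {\sc C.~M. Glaze, J.~W. Kable, and J.~I. Gold}, {\em Normative evidence accumulation in unpredictable environments}, eLife, 4 (2015), e08825.

\bibitem{golubev00} {\sc G.~K. Golubev}, {\em On filtering for a hidden Markov chain under square performance criterion}, Probl. Inf. Transm., 36 (2000), pp.~213--219.

\bibitem{gsv05} {\sc D.~Guo, S.~Shamai, and S.~Verd\'u}, {\em Mutual information and minimum mean-square error in Gaussian channels}, IEEE Trans. Inform. Theory, 51 (2005), pp.~1261--1282.

\bibitem{hick52} {\sc W.~E. Hick}, {\em On the rate of gain of information}, Q. J. Exp. Psychol., 4 (1952), pp.~11--26.

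\bibitem{ih81} {\sc I.~A. Ibragimov and R.~Z. Has'minskii}, {\em Statistical Estimation: Asymptotic Theory}, Springer, New York, 1981.

\bibitem{janjigian15} {\sc C.~Janjigian}, {\em Large deviations of the free energy in the O'Connell--Yor polymer}, J. Stat. Phys., 160 (2015), pp.~1054--1080.

\bibitem{kz96} {\sc R.~Khasminskii and O.~Zeitouni}, {\em Asymptotic filtering for finite state Markov chains}, Stochastic Process. Appl., 63 (1996), pp.~1--10.

\bibitem{kim24} {\sc S.~W.~P. Kim and A.~Lamacraft}, {\em The planted directed polymer: Inferring a random walk from noisy images}, arXiv:2404.07263, 2024.

\bibitem{kingman68} {\sc J.~F.~C. Kingman}, {\em The ergodic theory of subadditive stochastic processes}, J. Roy. Statist. Soc. Ser. B, 30 (1968), pp.~499--510.

\bibitem{ls01} {\sc R.~S. Liptser and A.~N. Shiryaev}, {\em Statistics of Random Processes I: General Theory}, 2nd ed., Springer, Berlin, 2001.

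\bibitem{lyons97} {\sc R.~Lyons}, {\em A simple path to Biggins' martingale convergence for branching random walk}, in Classical and Modern Branching Processes, Springer, New York, 1997, pp.~217--221.

\bibitem{mcculloch26} {\sc E.~McCulloch and A.~Nahum}, {\em Bayesian tracking of a diffusing target in two and three dimensions}, arXiv:2609.00144, 2026.

\bibitem{mcmillen06} {\sc T.~McMillen and P.~Holmes}, {\em The dynamics of choice among multiple alternatives}, J. Math. Psych., 50 (2006), pp.~30--57.

\bibitem{oy01} {\sc N.~O'Connell and M.~Yor}, {\em Brownian analogues of Burke's theorem}, Stochastic Process. Appl., 96 (2001), pp.~285--304.

\bibitem{piet18} {\sc A.~T. Piet, A.~El~Hady, and C.~D. Brody}, {\em Rats adopt the optimal timescale for evidence integration in a dynamic environment}, Nat. Commun., 9 (2018), 4265.

\bibitem{vkj16} {\sc A.~Veliz-Cuba, Z.~P. Kilpatrick, and K.~Josi\'c}, {\em Stochastic models of evidence accumulation in changing environments}, SIAM Rev., 58 (2016), pp.~264--289.

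\bibitem{wonham65} {\sc W.~M. Wonham}, {\em Some applications of stochastic differential equations to optimal nonlinear filtering}, J. SIAM Control Ser. A, 2 (1965), pp.~347--369.

\bibitem{zakai05} {\sc M.~Zakai}, {\em On mutual information, likelihood ratios, and estimation error for the additive Gaussian channel}, IEEE Trans. Inform. Theory, 51 (2005), pp.~3017--3024.

\end{thebibliography}

\end{document}
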